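# Sharp Degree Bounds for Polynomial Transverse Contraction Metrics Orthogonal to a Switching Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex test of Tang and Manchester for hybrid limit cycles searches for a polynomial dual metric in which the flow meets the switching surface at a right angle. We determine the worst-case cost in degree of this requirement, for a polynomial vector field, one flat switching surface and a single polynomial metric. The cost is of order $1/\varepsilon$, where $\varepsilon$ measures how close the verified region comes to grazing.

For a fixed cubic field in $\mathbb R^3$ with a family of quadratic resets, the Euclidean metric certifies stability uniformly in $\varepsilon$, yet every orthogonal certificate on a region of fixed width has degree $\Omega(1/\varepsilon)$. Conversely, consider any polynomial certificate, with bounds on the system data and on the conditioning and derivative of the metric. It can be made orthogonal, with any fixed small loss in rate and impact gain, by adding $O(1/\varepsilon)$ to its degree. In a planar walking model with soft touchdown, the threshold for bounded degree is exactly half of the limiting Floquet rate.

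## I. Introduction

Walking robots, clocks and impact oscillators alternate smooth motion with sudden resets, and their steady operation is a hybrid limit cycle. Tang and Manchester [1] proposed to verify regions of attraction of such cycles by transverse contraction [2], which does not require the cycle to be known. Their key hybrid ingredient is an orthogonality condition: in the metric, trajectories must be perpendicular to the switching surface. This condition is linear in the dual metric $W=M^{-1}$, so a polynomial $W$ can be sought by sum-of-squares programming.

We ask how much this condition costs. If a system has a simple transverse contraction metric, how simple can an orthogonal one be?

The question is relevant to locomotion, where soft touchdown and small foot clearance bring the motion close to grazing. Grazing can make the return map singular [3]. In our examples the impacts contract uniformly, so the difficulty is caused by the form of the certificate.

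Orthogonality descends from the alignment of transversal and switching surfaces in [4]. Burden, Libby and Coogan [5] later treated contraction of hybrid systems through the saltation matrix, and converse theorems for smooth periodic orbits appear in [2], [6]. These works do not estimate the degree of a polynomial metric.

More is known for Lyapunov functions. Their degree is unbounded over stable switched linear systems [7]. For exponentially stable polynomial fields on a ball it is at most exponential in the ratio of Lipschitz constant to decay rate [8], and a matching lower bound was recently proved [9]. However, those lower bounds do not detect the effect studied here, which occurs with the vector field, the contraction rate and a constant contraction metric all fixed.

Let $\varepsilon$ be the grazing margin defined in (6). Our results concern a polynomial field, one flat switching surface and a single polynomial dual metric. The impact condition compares the metric before and after the jump (see Remark 1).

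- **Lower bound.** In dimension three, orthogonality can raise the required degree from $0$ to $\Omega(1/\varepsilon)$, however small a rate is requested (Theorem 1).
- **Matching upper bound.** With bounds on the data and on the given certificate, and a fixed loss in rate and gain, orthogonality never costs more than $O(1/\varepsilon)$. Tangencies of every order are allowed (Theorem 2).
- **A rate threshold.** For a planar walking model, orthogonal certificates of bounded degree attain every rate below half of the limiting Floquet rate. Each rate strictly between half and full needs degree $\Theta(\varepsilon^{-1/2})$ (Theorem 3).

To our knowledge, these are the first degree bounds for this test.

Section II sets up the problem. Sections III and IV prove the lower and upper bounds. Section V treats the walking model, and Section VI concludes.

## II. Preliminaries and Problem Formulation

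Consider
$$\dot x=f(x)\quad (x\notin S),\qquad x^+=g(x)\quad(x\in S),\tag{1}$$
with $f$ polynomial and $g$ of class $C^1$. Let $K\subset\mathbb R^n$ be compact and forward invariant, with $f\ne0$ on $K$. Put
$$c(x)=z^Tx-c_0,\qquad |z|=1,\qquad h=z^Tf.$$
The switching surface $S$ is a compact subset of $K\cap\{c=0\}$ with nonempty interior in the hyperplane, and $h>0$ on $S$. We call it *full* if $S=K\cap\{c=0\}$. This is the case in [1] and in Theorems 1 and 3.

A dot denotes the derivative along $f$. Write
$$A=Df,\qquad G=Dg,\qquad \mathcal LW=\dot W-AW-WA^T.$$

**Definition 1.** A symmetric $C^1$ matrix function $W$, positive definite on $K$, is a *certificate with rate $\lambda$ and gain $\gamma>0$* if
$$\eta^T(\mathcal LW)\eta\ge2\lambda\,\eta^TW\eta\qquad\text{for }x\in K,\ \eta\perp f(x),\tag{2}$$
$$\eta_-^TW(x)\eta_-\le\gamma^2\eta_+^TW(g(x))\eta_+\qquad\text{for }x\in S,\ \eta_+\perp f(g(x)),\tag{3}$$
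where $\eta_-=(I-zf^T/h)G^T\eta_+$. It is *orthogonal* if $Wz$ is parallel to $f$ on $S$.

Inequality (2) is transverse contraction in the dual form of [2]. Inequality (3) is the transverse version of the saltation condition of [5]. Together they bound the derivative of the return map by $\gamma e^{-\lambda T}$, where $T$ is the return time, in the norm
$$|\xi|=\max\{\eta^T\xi:\ \eta\perp f,\ \eta^TW\eta\le1\}$$
on $z^\perp$. The test of [1] asks for $\lambda>0$ and $\gamma=1$.

The adjoint equation $\dot\eta=-A^T\eta$ preserves $\eta^Tf$, and along it $\frac d{dt}(\eta^TW\eta)=\eta^T(\mathcal LW)\eta$. Also $\eta_-\perp f$. Hence **(2) and (3) depend only on the restriction of $W$ to $f^\perp$.**

Orthogonality is Condition 1 of [1]. It is imposed there through the identity
$$\alpha f-Wz=\beta c,\tag{4}$$
with scalar $\alpha\ge0$. It is paired with an impact condition on $M=W^{-1}$, which we read as
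$$\xi^TG^TM(g(x))G\xi\le\gamma^2\xi^TM(x)\xi\qquad\text{for }x\in S,\ \xi\perp z.\tag{5}$$

For orthogonal $W$, (5) implies (3). Indeed, $\xi=W\eta_-$ is perpendicular to $z$, so $\eta_-^TW\eta_-=\eta_+^TG\xi$, and Cauchy–Schwarz applies. Our lower bounds assume only (3), while the upper bound of Theorem 2 delivers (4) and (5).

*Remark 1.* The impact inequality in [1] is displayed with the metric at $x$ on both sides, but the argument $g(x)$ is needed. In coordinates $(x_1,y)$, take $f=(1,y)$, $c=x_1-1$, $g=(0,\sin y)$ and $W=e^{4x_1}(ff^T+e_2e_2^T)$. This metric is orthogonal, satisfies (2) with $\lambda=1$, and passes the same-point impact test. Yet the cycle $y=0$ has multiplier $e$.

**Problem 1.** Bound the least degree of an orthogonal polynomial certificate in terms of the *grazing margin*
$$\varepsilon=\min_K\sqrt{c^2+h^2}.\tag{6}$$

The margin matters because orthogonality constrains a polynomial outside $K$ as well.

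**Lemma 1.** If $W$ is polynomial and orthogonal, then $z^TWz=0$ at every point of $\mathbb R^n$ where $c=h=0$ and $f\ne0$.

*Proof.* The polynomial vector $(z^TWz)f-hWz$ vanishes on $S$, hence on the whole hyperplane. Evaluate it where $h=0$. ∎

We use three classical facts; see [10] for the first two.

- *Bernstein's inequality.* A trigonometric polynomial of degree $N$ satisfies $\|P'\|_\infty\le N\|P\|_\infty$.
- *Markov's inequality.* On an interval of length $l$, a polynomial of degree $N$ satisfies $\|P'\|_\infty\le2N^2\|P\|_\infty/l$.
- *Finsler's lemma.* If a continuous symmetric $X$ is positive definite on $f^\perp$ throughout the compact set $K$, then $X+\kappa ff^T\succ0$ on $K$ for all large $\kappa$.

Stengle [11] used approximation theory in a similar way to bound the degree of Positivstellensatz certificates from below.

## III. A Degree Lower Bound for Orthogonal Metrics

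Lemma 1 alone does not force high degree, since a metric may be very small near grazing and large elsewhere. We exclude this with a reset that sends a whole surface of trajectories onto the limit cycle.

Let $x=(x_1,x_2,y)$, $E=x_1^2+x_2^2-1$ and $J=E-y^2$. Consider an oscillator with a wall at $c=x_1-1=0$:
$$f=\begin{pmatrix}x_2-Ex_1\\-x_1-Ex_2\\-(1+E)y\end{pmatrix},\qquad
g=\begin{pmatrix}-1-(x_2^2-y^2)/8\\ b\\ b\end{pmatrix}.\tag{7}$$
On $\{E>0,\ x_1\le1\}$, let $\theta\in(0,2\pi)$ be the polar angle of $(x_1,x_2)$. Put $\nu=e^{-3\pi}b/2$. Let $K_{a,b}$ be the compact set defined by
$$x_1\le1,\qquad \nu^2e^{3\theta}\le E\le a^2,\qquad J\ge-\nu^2,\qquad x_1\le1-\nu^2\ \text{ if }x_2<0,$$
and let $S=K_{a,b}\cap\{x_1=1\}$. The parameter $a$ sets the width of the region.

**Theorem 1.** There are absolute constants $a_0,c_1>0$ such that the following hold whenever $0<2b\le a\le a_0$.

1. The set $K_{a,b}$ is strictly forward invariant relative to $\{x_1\le1\}$, and $h>0$ on $S$. All solutions in $K_{a,b}$ converge to one limit cycle, and $\nu/2\le\varepsilon\le b$.
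2. $W=I$ is a certificate with rate $1/2$ and gain $1/2$.
3. Every orthogonal polynomial certificate on $K_{a,b}$ with $\lambda\ge0$ and $\gamma\le1$ has degree $d$ satisfying
$$d+2\ge c_1\,a/\varepsilon.$$

No bound on the coefficients or conditioning of $W$ is assumed in part 3.

*Proof.* Take $a_0\le1/7$ and write $K=K_{a,b}$. Direct computation gives
$$\dot\theta=-1,\qquad \dot E=-2(1+E)E,\qquad \dot J=-2(1+E)J.\tag{8}$$

*Part 1.* In $K$, the function $E$ strictly decreases and $Ee^{-3\theta}$ strictly increases. Moreover, $\dot J>0$ where $J=-\nu^2$, and $\dot x_1<0$ where $x_2<0<x_1$. So the flow points inward on every face except $S$, and reaches $S$ within time $2\pi$. On $S$ we have $x_2=\sqrt E$ and $h=x_2-x_2^2\ge x_2/2>0$.

The reset gives $J^+=J/4+J^2/64$, which has the sign of $J$ and satisfies $|J^+|\le|J|/3$. Therefore $E^+=b^2+J^+\in(b^2/4,a^2)$, and $g(S)$ lies in the interior of $K$.

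Since $|J|$ does not increase along the flow, the post-impact states converge geometrically to $x^\star=(-1,b,b)$. The orbit of $x^\star$ is periodic.

If $x\in K$ and $x_1\ge0$, then $x_2^2\ge E$, so $|h|\ge\sqrt E-E\ge\nu/2$. If $x_1<0$, then $|c|>1$. The cycle meets $S$ with $h\le b$. This proves the bounds on $\varepsilon$.

*Part 2.* On the circle $E=y=0$, the plane $f^\perp$ has the orthonormal basis $e_r=(x_1,x_2,0)^T$, $e_3$, and
$$\mathcal LI=4e_re_r^T+2e_3e_3^T.$$
Since $y^2\le2E$ on $K$, the set $K$ lies within $O(a)$ of this circle. By continuity, (2) holds with $\lambda=1/2$ if $a_0$ is small enough.

On $S$, equation (8) gives $x_2f_2-yf_3=-(1+E)J-h$. Consequently
$$\eta_-=-\frac{(\eta_+)_1}{4}\Big(1+\frac{(1+E)J}{h},\ x_2,\ -y\Big)^T.\tag{9}$$
Here $|J|\le x_2^2$ and $h\ge x_2/2$, so the vector in parentheses has norm at most $1+7a\le2$. This proves (3) with $\gamma=1/2$.

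*Part 3.* Let $\mathcal H$ be the invariant hyperboloid $J=0$. Put
$$\eta=\tfrac12\nabla J=(x_1,x_2,-y)^T,\qquad w=\eta^TW\eta.$$
On $\mathcal H$ we have $\eta\perp f$. Taking the gradient of the last equation in (8) gives $\dot\eta=-A^T\eta-2(1+E)\eta$ there. Thus (2) implies $\dot w\ge-5w$ on $K\cap\mathcal H$.

Every $x\in S\cap\mathcal H$ is reset to $x^\star$. By (9), the choice $\eta_+=\eta(x^\star)$ gives $\eta_-=\eta(x)/4$, so (3) yields $w(x)\le16w(x^\star)$.

Flow arcs last at most $2\pi$. Hence $w\le16e^{10\pi}w(x^\star)$ on $K\cap\mathcal H$, while $w\ge e^{-10\pi}w(x^\star)$ on the cycle. With $C_0=16e^{20\pi}$,
$$0<\max_{K\cap\mathcal H}w\le C_0\min_{\text{cycle}}w.\tag{10}$$

Now define a closed curve $\Gamma(s)$ in $\mathcal H$ by
$$x_1+ix_2=e^{2is}(1+ia\sin s),\qquad y=a\sin s.$$
Along it,
$$E=a^2\sin^2s,\qquad x_1=1-2(1+a\cos s)\sin^2s\le1-\sin^2s.$$
Therefore $\Gamma(s)\in K$ whenever $a|\sin s|\ge b$.

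The curve meets the cycle at a parameter $s_*$ with $0<a\sin s_*\le b$. To see this, use $(\theta,y)$ as coordinates on $\mathcal H$. For $0<y\le b$, the point $\Gamma(\arcsin(y/a))$ has angle
$$\Theta(y)=\arctan y+2\arcsin(y/a).$$
The cycle has $0<y\le b$ throughout. It starts at $\theta=\pi-\arctan b>\Theta(b)$ and ends at $\theta=\arctan y<\Theta(y)$. The intermediate value theorem gives the intersection.

The function $P(s)=w(\Gamma(s))$ is a nonzero trigonometric polynomial of degree at most $N=3(d+2)$. At $\Gamma(0)=\Gamma(\pi)=(1,0,0)$ we have $c=h=0$, $f\ne0$ and $\eta=z$. Lemma 1 gives $P(0)=P(\pi)=0$.

If $a|\sin s|\le b$, then $s$ is within $\pi b/(2a)$ of a multiple of $\pi$. For such $s$, Bernstein's inequality gives
$$|P(s)|\le\vartheta\|P\|_\infty,\qquad \vartheta=\frac{\pi Nb}{2a}.$$
If $\vartheta<1$, then $\|P\|_\infty$ is attained at a point of $K$, and (10) gives
$$\|P\|_\infty\le C_0P(s_*)\le C_0\vartheta\|P\|_\infty.$$
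So $\vartheta\ge1/C_0$ in all cases. Since $b\le4e^{3\pi}\varepsilon$, the claim follows. ∎

In particular, take $a=a_0$ and $b=2^{-k}$. The maps $f,g$ are then described by $O(k)$ bits, and the required degree is $\Omega(2^k)$.

## IV. Convex Criteria and a Matching Upper Bound

**Theorem 2.** Let $B\ge1$ bound $n$, $\deg f$, $|c_0|$, $\max_K|x|$ and the absolute values of the coefficients of $f$. Suppose $\varepsilon>0$. Let $W$ be a polynomial certificate with rate $\lambda\in[0,B]$ and gain $\gamma$, such that
$$B^{-1}I\preceq W\preceq BI,\qquad\|\dot W\|\le B\qquad\text{on }K.$$
Then for every $\delta\in(0,1)$ there is an orthogonal polynomial certificate $\widetilde W$ with rate $\lambda-\delta$, gain $(1+\delta)\gamma$, and
$$\deg\widetilde W\le\deg W+\frac C\varepsilon\log\frac2\delta,$$
where $C$ depends only on $B$.

The certificate satisfies (5) with the same gain, and (4) with polynomial $\alpha,\beta$ and $\alpha>0$ on $S$. If $S$ is full, $\alpha$ can be taken to be a square.

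In this section, $C$ denotes constants depending only on $B$.

We will use a polynomial cutoff to create the zero required by Lemma 1. Making its derivative uniformly small by raising it to a power would cost a factor $\log(1/\varepsilon)$. We avoid that factor by compensating for the derivative with a bounded storage function.

The first ingredient is a standard Chebyshev construction.

**Lemma 2.** For each odd $m\ge1$ there is an even polynomial $\phi$ of degree less than $3m$ such that, for $|u|\le1/2$,
$$\tfrac12\le(1+m^2u^2)\phi(u)\le2,\qquad |u\phi'(u)|\le5\phi(u).$$

*Proof.* The function $k(u)=\sin(3m\arcsin u)/(3mu)$ is an even polynomial of degree $3m-1$. On the interval, $|k|\le1$ and
$$|uk'|=\Big|\frac{\cos(3m\arcsin u)}{\sqrt{1-u^2}}-k\Big|\le3.$$
By concavity of $\operatorname{arsinh}$ on $[0,1]$,
$$k(i/m)=\tfrac13\sinh\big(3m\operatorname{arsinh}(1/m)\big)\ge\tfrac13\sinh(3\operatorname{arsinh}1)=\tfrac73.$$
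Set
$$\phi(u)=\frac{1-k(u)/k(i/m)}{1+m^2u^2}.$$
The numerator vanishes at $\pm i/m$, so $\phi$ is a polynomial. On the interval the numerator lies in $[4/7,10/7]$, and $|u\phi'/\phi|\le9/4+2$. ∎

Let $h_0=c/R$ and $h_{i+1}=\dot h_i$, with a scaling constant $R$ chosen below. Regard $z$ and the coefficients of $f$ as additional indeterminates. Hilbert's basis theorem then gives a polynomial relation
$$h_{N+1}=\sum_{i=1}^Na_ih_i,$$
with $N\le C$ and $|a_i|\le C$ on $K$, independently of $R$. Put $H=(h_1,\dots,h_N)$, so that $|\dot H|\le C|H|$. Fix $R=R(B)$ so that $h_0^2+|H|^2\le1/4$ on $K$.

Such chains of derivatives were used to bound oscillation in [12]. The next lemma turns that idea into a polynomial storage function, by smoothing the Budan–Fourier count of sign changes.

**Lemma 3.** With $m,\phi$ as in Lemma 2, there is a polynomial $\Psi$ of degree at most $Cm$ such that, on $K$,
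$$|\Psi|\le C,\qquad \dot\Psi\ge m\,\phi(h_1)|h_2|-C.$$

*Proof.* Put $U_i=mh_i$ and $U=mH$. For $1\le i\le N$ define
$$t_i=\phi(h_i)|U_{i+1}|,\qquad \sigma_i=m\int_0^{h_i}\phi(u)\,du.$$
Then $\dot\sigma_i=\phi(h_i)U_{i+1}$. By Lemma 2, $\sigma_i$ has the sign of $U_i$ and $|\sigma_i|<4$. Also $|\sigma_i|>1/3$ when $|U_i|\ge1$.

For $i<N$ it follows that
$$\dot\sigma_i\sigma_{i+1}=t_i|\sigma_{i+1}|\ge t_i/3-1,$$
because $t_i\le2$ when $|U_{i+1}|<1$. Hence
$$\frac d{dt}(3\sigma_i\sigma_{i+1})\ge t_i-12t_{i+1}-3.$$
For $1\le j\le N$, let $F_j=\sum_{i<j}3\cdot12^{i-1}\sigma_i\sigma_{i+1}$. The inequalities telescope:
$$|F_j|\le C,\qquad \dot F_j\ge t_1-12^{j-1}t_j-C.\tag{11}$$

To remove the term $t_j$, we average with the weights $\chi_j=U_j^2\phi(|H|)\in[0,2]$. These are polynomials because $\phi$ is even. Lemma 2 and $|U_{j+1}|\le C|U|$ give
$$\chi_jt_j=\big(U_j^2\phi(h_j)\big)\big(|U_{j+1}|\phi(|H|)\big)\le C.$$
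Next, $|\frac d{dt}\phi(|H|)|\le C|H||\phi'(|H|)|\le C\phi(|H|)$, so
$$|\dot\chi_j|\le C|U|^2\phi(|H|)\le C.$$
Finally, since $t_1\le C|U|$,
$$t_1\sum_j\chi_j\ge\frac{t_1}2\Big(1-\frac1{1+|U|^2}\Big)\ge\frac{t_1}2-C.$$
Together with (11), these estimates show that $\Psi=2\sum_j\chi_jF_j$ has the stated properties. ∎

*Proof of Theorem 2.*

*Step 1: the cutoff.* Let $m$ be the least odd integer with $m\ge3R/\varepsilon$. Since $\varepsilon\le R/2$, we have $m\le C/\varepsilon$. Put $\rho=(h_0^2+h_1^2)^{1/2}$, so that $m\rho\ge3$ on $K$. For an integer $\ell\ge1$, let
$$r=\big(\phi(\rho)/\phi(0)\big)^{\ell+1}.$$
This is a polynomial in $c^2+h^2$ with constant term $1$. So $1-r=(c^2+h^2)s$ for a polynomial $s$, and both $r$ and $s$ have degree at most $C\ell m$.

On $K$,
$$0<\frac{\phi(\rho)}{\phi(0)}\le\frac4{1+m^2\rho^2}\le\min\{\tfrac12,\ 8\phi(h_1)\},
\qquad \frac{|\dot\rho|}{\rho}\le1+m|h_2|.$$
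Lemma 2 gives $|\dot r|\le5(\ell+1)r|\dot\rho|/\rho$. With $t_1=m\phi(h_1)|h_2|$ and $\omega=40(\ell+1)2^{-\ell}$, we obtain
$$0<r\le\min\{\omega,\tfrac12\},\qquad |\dot r|\le\omega(1+t_1).\tag{12}$$

*Step 2: restoring contraction.* Let $W_1=(I-rzz^T)W(I-rzz^T)$. By (12),
$$W_1\succeq \frac I{4B},\qquad\|W_1-W\|\le C\omega,\qquad\|\mathcal LW_1-\mathcal LW\|\le C\omega(1+t_1).$$
So there is $C_1=C_1(B)$ such that
$$\eta^T(\mathcal LW_1)\eta\ge\big(2\lambda-C_1\omega(1+t_1)\big)\eta^TW_1\eta\qquad(\eta\perp f).$$

Put $\psi=1+2C_1\omega\Psi$. For small $\omega$ we have $|\psi-1|\le C\omega\le1/2$. Lemma 3 gives $\dot\psi\ge2C_1\omega(t_1-C)$, which absorbs the term in $t_1$:
$$\eta^T\mathcal L(\psi W_1)\eta\ge(2\lambda-C\omega)\,\eta^T\psi W_1\eta\qquad(\eta\perp f).$$
Also $(1-C\omega)W\preceq\psi W_1\preceq(1+C\omega)W$ on $K$. Thus some $\ell\le C\log(2/\delta)$ makes $\psi W_1$ a certificate with rate $\lambda-\delta$ and gain $(1+\delta/2)\gamma$.

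*Step 3: orthogonality.* Set $L=I-rzz^T-shfz^T$. Then
$$L^Tz=sc^2z,\qquad L^T\eta=(I-rzz^T)\eta\quad(\eta\perp f).$$
If $S$ is full, let $p=h+\kappa_0c^2$, with $\kappa_0$ large enough that $p>0$ on $K$. Otherwise let $p=1$. Define
$$\widetilde W=\psi LWL^T+\kappa p\,ff^T.\tag{13}$$

This matrix agrees with $\psi W_1$ on $f^\perp$, so it satisfies (2) and (3). By Finsler's lemma it is positive definite on $K$ for large $\kappa$. Modulo $c$ we have $\widetilde Wz\equiv\kappa phf$. This is (4), with $\alpha=\kappa h^2$ if $S$ is full and $\alpha=\kappa h$ otherwise. The degree of $\widetilde W$ is at most $\deg W+C\ell m$.

*Step 4: condition (5).* By the Sherman–Morrison formula, $\widetilde W^{-1}$ converges uniformly on $K$, as $\kappa\to\infty$, to the form
$$\xi^TM_\infty\xi=\max\{(\eta^T\xi)^2:\ \eta\perp f,\ \eta^T\psi W_1\eta\le1\}.$$
For $\xi\perp z$ we have $\eta_+^TG\xi=\eta_-^T\xi$. So (3) gives (5) for $M_\infty$, with gain $(1+\delta/2)\gamma$. On $S$, the form $M_\infty$ is positive definite on $z^\perp$. By compactness, (5) holds for $\widetilde W^{-1}$ with gain $(1+\delta)\gamma$ once $\kappa$ is large. ∎

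**Corollary 1.** (a) For system (7) on $K_{a_0,b}$, the least degree of an orthogonal polynomial certificate with $\lambda>0$ and $\gamma\le1$ is $\Theta(1/\varepsilon)$ as $b\to0$.

(b) Suppose (1) has a polynomial certificate with $\lambda>0$ and $\gamma<1$. Then it has an orthogonal one with these properties if and only if $\varepsilon>0$.

*Proof.* For (a), combine Theorem 1 with Theorem 2 applied to $W=I$ and $\delta=1/4$. In (b), sufficiency is Theorem 2. If $\varepsilon=0$, Lemma 1 contradicts positive definiteness on $K$. ∎

Thus a tangency in $K$ with an *inactive* part of the hyperplane rules out every degree, even though no impact occurs there.

The cost can be avoided without losing convexity. One may drop (4) and enforce (3) through
$$\gamma^2h^2W(g)-G(hI-fz^T)W(hI-zf^T)G^T+\zeta f(g)f(g)^T\succeq0\quad\text{on }S,\tag{14}$$
which is linear in $(W,\zeta)$. Alternatively, when $\varepsilon>0$, one may keep orthogonality and allow the fixed denominator $(c^2+h^2)^2$. Taking $r=0$, $s=1/(c^2+h^2)$ and $\psi=1$ in (13) then preserves (2) and (3) exactly.

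## V. Application Example

The example in [1] is a rimless wheel rolling downhill. We consider a simplified wheel that climbs. Gravity decelerates it at a constant rate during each step. Each collision retains a fraction $\mu\in(0,1)$ of the kinetic energy, and a push-off adds a fixed amount.

With position $q$, speed $v$ and $c=q$, the model is
$$f=(v,-1)^T,\qquad g=\Big(-\tfrac12,\ \sqrt{1+\mu v^2+(1-\mu)E_*}\Big)^T,$$
where $E_*=2\varepsilon^2$ and $0<\varepsilon\le1/2$. The energy $E=v^2+2q$ is conserved between impacts, and $E^+=\mu E+(1-\mu)E_*$. The region
$$K=\{-\tfrac12\le q\le0,\ v>0,\ \varepsilon^2\le E\le1\}$$
is forward invariant and has margin $\varepsilon$. We take $S=K\cap\{q=0\}$.

All solutions converge to the gait $E=E_*$, which has touchdown speed $\sqrt2\,\varepsilon$ and multiplier $\mu$. A step lasts $T(E)=\sqrt{1+E}-\sqrt E$. So the Floquet rate tends to $\lambda_0=\log(1/\mu)$ as $\varepsilon\to0$.

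**Theorem 3.** Fix $\mu\in(0,1)$ and $\lambda\in(0,\lambda_0)$. Consider polynomial certificates on $K$ with rate $\lambda$ and gain $1$, as $\varepsilon\to0$.

1. There are certificates of bounded degree.
2. If $\lambda<\lambda_0/2$, there are orthogonal certificates of bounded degree.
3. If $\lambda>\lambda_0/2$, the least degree of an orthogonal certificate is $\Theta(\varepsilon^{-1/2})$.

*Proof.* Constants now depend only on $\mu$ and $\lambda$. The covector $\eta=\frac12\nabla E=(1,v)^T$ spans $f^\perp$ and solves the adjoint equation. Regard $w=\eta^TW\eta$ as a polynomial in $(E,v)$. Then (2) and (3) read
$$-\partial_vw\ge2\lambda w,\qquad w\big(E^+,\sqrt{1+E^+}\big)\ge\mu^2w\big(E,\sqrt E\big).\tag{15}$$

Choose $\lambda_1\in(\lambda,\lambda_0)$, with $\lambda_1\le\lambda_0/2$ in part 2. Approximating $e^{-(\lambda+\lambda_1)v}$ in $C^1[0,2]$ gives a polynomial $\chi(v)$, independent of $\varepsilon$, with
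$$\chi>0,\qquad 2\lambda\le-\chi'/\chi\le2\lambda_1\qquad\text{on }[0,2].$$
Since $E^+\le2E\le2\sqrt E$, an impact raises $v$ by at most $1$. Hence $\chi(v^+)\ge e^{-2\lambda_1}\chi(v^-)$.

*Part 1.* Take $W=\chi e_1e_1^T+ff^T$. Then $w=\chi$, and (15) holds because $e^{-2\lambda_1}>\mu^2$.

*Part 2.* Take $W=\chi\operatorname{diag}(2q,1)+\kappa ff^T$. It is orthogonal and has $w=\chi E$, so it is positive definite on $K$ for large $\kappa$. Now (15) holds because $E^+\ge\mu E$ and $e^{-2\lambda_1}\ge\mu$.

*Part 3, upper bound.* With $\phi$ from Lemma 2, let $\psi(v)$ be the polynomial
$$\int_0^v(\varepsilon-s)\,\phi\big(\sqrt{s/8}\big)^3\,ds,$$
rescaled so that $\psi(\varepsilon)=1$. It has degree $O(m)$, vanishes at $0$, and is nonincreasing on $[\varepsilon,2]$.

Suppose $\Lambda=m^2\varepsilon/8\ge2$, and substitute $X=m^2s/8$. Up to a common scale, the integrand is comparable to $(\Lambda-X)(1+X)^{-3}$. Its positive part has mass at least $\Lambda/C$, and its negative part has mass at most $C/\Lambda$. Therefore
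$$1-C\Lambda^{-2}\le\psi\le1\qquad\text{on }[\varepsilon,2].$$
Since $\mu^2e^{2\lambda_1}<1$, some odd $m=O(\varepsilon^{-1/2})$ gives $\psi\ge\mu^2e^{2\lambda_1}$ there. Then $w=\chi\psi$ satisfies (15). It is realized by the polynomial matrix
$$W=\frac wv\begin{pmatrix}-v&1\\1&0\end{pmatrix}+\kappa ff^T,$$
which has $Wz=(\kappa v-w/v)f$ and is positive definite on $K$ for large $\kappa$.

*Part 3, lower bound.* Let $W$ be an orthogonal certificate of degree $d$, and put $u(E)=w(E,\sqrt E)$. Integrating (15) gives
$$u(E^+)\ge\mu^2e^{2\lambda T(E^+)}u(E).$$
We have $\mu^2e^{2\lambda}>\mu$ and $T(0)=1$. So there are constants $\sigma\in(0,1)$ and $\tau\in(0,1/2]$ with
$$\mu^2e^{2\lambda T(E)}\ge\mu^\sigma\qquad(0\le E\le\tau^2).$$

Take $\varepsilon$ small. Let $u_0=u(t_0^2)$ be the maximum of $u$ on $[E_*,2E_*]$, where $\sqrt2\,\varepsilon\le t_0\le2\varepsilon$. Any $E\in[E_*,\tau^2]$ first reaches $[E_*,2E_*]$ after $k$ impacts, with $\mu^{-k}\le E/(\mu E_*)$. Hence
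$$u(E)\le u_0\big(E/(\mu E_*)\big)^\sigma.\tag{16}$$

Lemma 1 gives $w(0,0)=0$. Consequently
$$Q(t)=\frac{2w(t^2,t)-w(t^2,2t)}{t^2}$$
is a polynomial, because the linear terms in the numerator cancel. Its degree is at most $2(d+2)$.

For $t\in[\sqrt2\,\varepsilon,\tau]$, the point $(E,v)=(t^2,2t)$ lies in $K$ and flows to $(t^2,t)$. So $0<w(t^2,2t)\le u(t^2)$, and
$$u(t^2)\le t^2Q(t)\le2u(t^2).$$
In particular $Q(t_0)\ge u_0/(4\varepsilon^2)$. With (16), this gives
$$0<Q(t)\le CQ(t_0)(\varepsilon/t)^{2-2\sigma}\qquad\text{on }[\sqrt2\,\varepsilon,\tau].$$
Thus $Q\le CQ(t_0)$ on the whole interval, and $Q(C_2\varepsilon)\le Q(t_0)/2$ for some constant $C_2>2$. The mean value theorem and Markov's inequality yield
$$\tfrac12Q(t_0)\le C(d+2)^2\varepsilon\,Q(t_0).$$
Hence $d=\Omega(\varepsilon^{-1/2})$. ∎

## VI. Conclusion

For bounded polynomial data and a fixed loss in rate and gain, making a well-conditioned polynomial dual metric orthogonal to a flat switching surface costs degree $\Theta(1/\varepsilon)$ in the worst case. The lower bound holds even when the Euclidean metric already proves stability. In the walking model, orthogonality halves the rate that bounded degree can certify. Condition (14) and the fixed denominator of Section IV each remove this cost while keeping the search convex.

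The bounds concern the degree of the metric and do not cover the sum-of-squares multipliers. We have not optimized the constants or the dependence on $\delta$, and Theorem 3 does not treat the borderline rate $\lambda_0/2$.
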